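# Learning Probabilistic Automata via Scalar Queries to Randomly Labeled States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tzeng showed that a probabilistic automaton with $n$ states can be learned exactly in polynomial time from an oracle that returns the entire state distribution. We replace this vector by the accepting probability and one further number, the mean of a label attached at random to each state. The transitions and the initial distribution are arbitrary, and no equivalence queries are used. With $a$ input symbols and $b$ random bits per state, the accepting-probability function is learned exactly, with high probability, in time $(na)^{O(1+(\log n)/b)}$. For $a=n$ the exponent is optimal up to a constant factor. The case $b=1$ shows that, for almost every set of final states, accepting probabilities alone suffice for learning in quasi-polynomial time. With $O(\log n)$ bits per state, the optimal number of queries is $\Theta(n^2a^2)$.

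**Keywords.** Exact learning, probabilistic automaton, multiplicity automaton, random labeling.

## 1. Introduction

A probabilistic automaton (PA) assigns an accepting probability to each string. We ask what a teacher must reveal so that a student can determine this function exactly. Tzeng (1992) considered two oracles. The AP oracle returns the accepting probability of a string. In the worst case it requires exponentially many queries, even for deterministic finite automata (DFAs). The SD oracle returns the probability of every state after the string is read. Tzeng's main theorem is that SD permits exact learning in polynomial time.

Later algorithms dispense with state distributions by obtaining informative strings from another source. Bergadano and Varricchio (1996) and Beimel et al. (2000) learn multiplicity automata, which include PAs, from function values and equivalence queries. Kakade et al. (2023) and Liu and Moitra (2025) approximately learn hidden Markov models using strings sampled from the model. Other results restrict the transitions, for example by genericity, rank conditions or randomness (Huang et al., 2016; Bhaskara et al., 2019; Cheng, 2026).

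Here the transitions and the initial distribution are arbitrary, and the student must find every string itself. Each state receives an independent random numerical label. The *mean label* oracle ML returns the expected label of the state reached by a string. One SD answer determines the ML answer, and AP is the special case in which the labels indicate the final states. For $n$ states, $a$ symbols and constant failure probability, we prove the following.

- With $b$ random bits per state, every PA can be learned from ML and AP in time $(na)^{O(1+(\log n)/b)}$. For $a=n$ the exponent is optimal up to a constant factor, so $\Theta(\log n)$ bits per state are necessary and sufficient for polynomial time.
- For all transitions and initial distributions, and almost every set of final states, AP *alone* suffices in time $(na)^{O(\log n)}$. This exponent is optimal in the same sense.
- With $2\log n+O(1)$ bits per state, $\Theta(n^2a^2)$ queries are necessary and sufficient, for every alphabet.
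- For a fixed alphabet, AP alone gives polynomial time for almost every set of final states, provided the state distributions lose only $O(\log n)$ dimensions when reduced modulo 2.

As in Beimel et al. (2000), the hypothesis is a multiplicity automaton. It agrees with the target on every string but need not be stochastic. Tzeng's stronger conclusion, a PA with the same state distributions, follows if one nonadaptive batch of SD queries is allowed at the end.

The closest earlier work concerns DFAs. Trakhtenbrot and Barzdin (1973) showed that, for any transition graph and almost every labeling, strings of logarithmic length distinguish all inequivalent states. Freund et al. (1997) used this model for passive learning, and Angluin et al. (2009) studied queries that return an auxiliary state label. The deterministic argument is a union bound over pairs of states. For PAs one must instead rule out false *linear relations* among state distributions. There are infinitely many candidates, and those that the student meets depend on the labels. Moreover, one rational answer can determine all the labels, so later answers need not contain fresh randomness. Our proof uses the geometry of matrices of linear forms instead.

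## 2. Learning probabilistic automata

### 2.1. Definitions

Logarithms are to base 2, and $\lambda$ is the empty string. Following Tzeng, we take all probabilities to be rational and charge unit cost for arithmetic.

**Definition 2.1** *A PA is a tuple $U=(Q,\Sigma,M,\rho,F)$ with $n=|Q|\ge2$ states, $a=|\Sigma|\ge2$ symbols, a stochastic matrix $M(\sigma)$ for each symbol, a stochastic row vector $\rho$, and final states $F\subseteq Q$. Extend $M$ to strings by multiplication and put $P(x)=\rho M(x)$. On input $x$, SD returns $P(x)$ and AP returns $P(x)\chi_F$, where $\chi_F$ is the indicator column of $F$.*

**Definition 2.2** *A labeling is a column $\eta\in\mathbb Q^n$. On input $x$, ML returns $f_\eta(x)=P(x)\eta$. For real $b>0$, a random labeling has $b$ bits per state if its coordinates are independent and finitely supported, and no coordinate takes any value with probability above $2^{-b}$.*

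The transitions and $\rho$ are fixed before $\eta$ is drawn. The learner knows $n$ and $\Sigma$, but is not told $\eta$.

**Definition 2.3** *A multiplicity automaton with $r$ states consists of a row $\alpha$, arbitrary $r\times r$ matrices $A(\sigma)$, and a column $\omega$. It computes $x\mapsto\alpha A(x)\omega$. To learn $U$ is to output a multiplicity automaton with at most $n$ states that computes $P(x)\chi_F$ for all $x$.*

Let $V$ be the span of all the vectors $P(x)$, and $V_i$ the span of those with $|x|\le i$. A set $S$ of strings is *spanning* if $P(S)$ spans $V$.

### 2.2. Limits on learnability

In this subsection the labels are independent and uniform in $\{0,\dots,N-1\}$, where $N\ge2$ and $b=\log N$. Consider a possibly randomized algorithm that makes at most $q$ queries to ML and AP, and learns every $n$-state PA with probability at least $2/3$. Both bounds below adapt the combination lock of Angluin (1981). We assume $\{0,1\}\subseteq\Sigma$ and pad automata with unreachable states.

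**Theorem 2.4** *For large $n$, we have $q+1\ge a^\ell/2$, where $\ell=\lfloor(\log n)/(2b)\rfloor$. The bound with $b=1$ also holds for learning from AP when $F$ is uniformly random.*

**Proof:** Assume $\ell\ge1$. A lock has states $l_0,\dots,l_\ell$, its own sink, and a uniformly random key in $\Sigma^\ell$. The $i$th symbol of the key leads from $l_{i-1}$ to $l_i$, and all other transitions lead to the sink. Take $J=\lfloor n/(\ell+3)\rfloor$ independent locks and a chain of $J$ further states, so that $0^{j-1}1$ enters the $j$th lock. Unused chain transitions are loops. The final states are the last states of the locks or, for the second assertion, the states labeled 1.

Call a lock *silent* if $l_0,\dots,l_{\ell-1}$ and the sink share one label while $l_\ell$ has another. This has probability $N^{-\ell}(1-1/N)\ge1/(2\sqrt n)$. Hence some lock is silent with probability $1-o(1)$. Fix the labels and all keys except that of one silent lock. Each query tests at most one candidate for this key, and a correct output determines it. The success probability is therefore at most $(q+1)/a^\ell+o(1)$. □

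Large label sets eliminate silent locks. A PA can nevertheless conceal a lock behind other transition probabilities.

**Theorem 2.5** *For every $N\ge2$ and $n\ge10$, we have $q+1\ge n^2a^2/600$.*

**Proof:** Let $m=2^h$ be the largest power of 2 with $5m\le n$, and let $B=\{0,1\}^{\le h}$. Choose a uniformly random secret
$$w=x^*\sigma^*y^*\tau^*\in\{0,1\}^h\,\Sigma\,\{0,1\}^h\,\Sigma .$$
The states are $s_x$ and $r_x$ for $x\in B$, a lock $l_0,\dots,l_{h+1}$ with key $y^*\tau^*$, and a sink $\bot$. They number $4m+h+1\le n$. The initial state is $s_\lambda$, and $F=\{l_{h+1}\}$.

On symbol $\sigma$, move from $s_x$ to $s_{x\sigma}$ if $x\sigma\in B$, and from $r_{\sigma y}$ to $r_y$. For $|x|=h$, move from $s_x$ to $r_y$ with probability $\pi_{x\sigma}(y)\le1/(4m)$. If $x\sigma=x^*\sigma^*$, also move to $l_0$ with probability $\epsilon\in(0,1/2]$. All remaining probability goes to $\bot$. Thus AP is nonzero only at $w$.

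Suppose $\eta(r_\lambda)\ne\eta(\bot)$. For $x\in\{0,1\}^h$ and $y\in B$,
$$f_\eta(x\sigma y)-\eta(\bot)=(R\pi_{x\sigma})(y)+\epsilon\,[x\sigma=x^*\sigma^*]\,\theta(y),$$
where
$$(R\pi)(y)=\sum_{z:\,yz\in B}\pi(yz)\bigl(\eta(r_z)-\eta(\bot)\bigr).$$
Here $\theta(y)=\eta(l_{|y|})-\eta(\bot)$ if $y$ is a prefix of $y^*$, and $\theta(y)=0$ otherwise. The matrix $R$ is triangular and invertible. On all other strings except $w$, the answers depend on neither $\pi$ nor the secret. So, except at $w$, the answers are those obtained by removing the transition to $l_0$ and adding $\epsilon R^{-1}\theta$ to $\pi_{x^*\sigma^*}$.

Let $D$ be a common denominator of the vectors $R^{-1}\theta$ over the finitely many pairs $(w,\eta)$ under consideration. Put $\epsilon=D/(4mL)$, and draw the entries of $\pi$ independently and uniformly from $\{0,1,\dots,L\}/(4mL)$. The addition above shifts $\pi$ by an integer number of grid steps that does not depend on $L$. It therefore changes the law of $\pi$ by $o(1)$ in total variation as $L\to\infty$.

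Up to this error, the learner receives answers independent of $w$ until it queries $w$. Its success probability is at most $1/N+(q+1)/(ma)^2+o(1)$. Hence $q+1\ge(ma)^2/6$, and $m>n/10$. □

### 2.3. Learning with the ML oracle

**Theorem 2.6** *There is a deterministic algorithm with inputs $n$, $\Sigma$, $b$ and $\delta\in(0,1)$ that has the following property. For every PA and every random labeling with $b$ bits per state, it outputs a spanning set with probability at least $1-\delta$. It uses only ML and runs in time*
$$(na)^{O(1+(\log n)/b)}\;a^{O(\log(1/\delta)/b)} .$$

**Corollary 2.7** *With the same time bound and success probability, every PA can be learned from ML and AP. Alternatively, ML followed by one nonadaptive batch of SD queries yields a PA with the same state distribution as the target on every string.*

**Corollary 2.8** *Fix any $Q,\Sigma,M,\rho$. For all but a fraction $\delta$ of the sets $F\subseteq Q$, one deterministic algorithm learns $(Q,\Sigma,M,\rho,F)$ from AP alone in time $(na)^{O(\log n)}a^{O(\log(1/\delta))}$.*

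The proofs occupy the remainder of Section 2.

#### 2.3.1. Overview

We first recall why a spanning set is enough. Part (a) below is the familiar linear analogue of Angluin's (1981) algorithm. Part (b) is the second half of Tzeng's algorithm.

**Lemma 2.9** *Given a spanning set $S$ of strings of length $O(n)$, each of the following takes time polynomial in $|S|$, $n$ and $a$.*

*(a) From an oracle for $f_\zeta$, where $\zeta$ is any labeling, construct a multiplicity automaton for $f_\zeta$ with at most $n$ states.*

*(b) From the SD answers on $\{\lambda\}\cup S\cup S\Sigma$, construct a PA with the same state distributions as $U$.*

**Proof:** (a) Put $c(y)=(f_\zeta(xy))_{x\in S}$. Start with $Y=\emptyset$ and the candidate $\lambda$. Whenever a candidate $y$ has $c(y)\notin\operatorname{span}c(Y)$, add it to $Y$ and make each $\sigma y$ a candidate. Since $c(y)$ is linear in $M(y)\zeta$, we have $|Y|\le n$.

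At the end, $c(\lambda)$ and all $c(\sigma y)$ with $y\in Y$ are combinations of $c(Y)$. As $S$ is spanning, these relations hold at every prefix $x$. Their coefficients give $\omega$ and $A(\sigma)$ such that the row $e(x)=(f_\zeta(xy))_{y\in Y}$ satisfies $f_\zeta(x)=e(x)\omega$ and $e(x\sigma)=e(x)A(\sigma)$. Take $\alpha=e(\lambda)$.

(b) By linear programming, find stochastic matrices with $P(x)M'(\sigma)=P(x\sigma)$ for all $x\in S$ and $\sigma\in\Sigma$. The target is one solution. Every solution acts on $V$ as $M$ does, so $P(\lambda)M'(x)=P(x)$ for all $x$. □

Both corollaries now follow from Theorem 2.6. For the second, take $\eta=\chi_F$ and $b=1$.

Order strings by length and then lexicographically. A *polynomial* is a finite rational linear combination of strings, with concatenation as multiplication. We extend $M$, $P$ and $f_\eta$ linearly. The *head* of a nonzero polynomial is the last string that occurs in it. The head of a product is the concatenation of the heads.

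Call a string *basic* if it is not the head of a polynomial $p$ with $P(p)=0$. These are the strings that Tzeng's algorithm retains when it explores in this order. They do not depend on $\eta$.

**Lemma 2.10** *If polynomials $p_1,\dots,p_d$ have distinct basic heads, then $P(p_1),\dots,P(p_d)$ are linearly independent. The basic strings form a prefix-closed set of size at most $n$. The state distributions of those of length at most $i$ span $V_i$.*

**Proof:** A nontrivial combination of the $p_l$ has a basic head, so $P$ does not vanish on it. This also gives the size bound. If $P(p)=0$, then $P(p\sigma)=0$, so extensions of nonbasic strings are nonbasic. The last assertion follows by induction along the order. □

A scalar oracle cannot decide directly whether a string is basic, because a relation among the answers need not hold among the state distributions. We shall show that such false relations can affect only a few disjoint intervals of any basic string. A basic string is then a concatenation of a few pieces that the learner can list.

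#### 2.3.2. The algorithm

Put
$$k=\left\lceil\frac{4\log n}{b}\right\rceil,\qquad d=\left\lceil\frac{2\log(n^3/\delta)}{b}\right\rceil .$$
For a set $C$ of strings and a vector-valued map $c$, the routine $\operatorname{Select}(C,c)$ scans $C$ in order. It keeps a string when its vector is outside the span of the vectors already kept. The algorithm is given in Table 1.

*Table 1. Finding a spanning set with the ML oracle.*

1. Set $S_0=\{\lambda\}$. Perform steps 2–5 for $t=0,\dots,n-2$.
2. Set $Z_t=\{\lambda\}$. For $j=t-1,\dots,1$, set
$$Z_j=\operatorname{Select}(\{\lambda\}\cup\Sigma Z_{j+1},\,c_j),\qquad c_j(z)=(f_\eta(xz))_{x\in S_j}.$$
3. For $0\le i<t$, set $D(i,i)=\{\lambda\}$. For $j=i+1,\dots,t$, set
$$D(i,j)=\operatorname{Select}(D(i,j-1)\Sigma,\,c_{ij}),\qquad c_{ij}(y)=(f_\eta(xyz))_{x\in S_i,\,z\in Z_j}.$$
4. If $t\le d$, set $C_t=\Sigma^t$. Otherwise, let $C_t$ consist of the strings of length $t$ whose first $t-d$ symbols can be cut into at most $4k$ pieces. A piece occupying positions $i+1,\dots,j$ must be a single symbol or belong to $D(i,j)$.
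5. Set $S_{t+1}=S_t\cup C_t\Sigma$.
6. Return $S_{n-1}$.

The sets $Z_j$ and $D(i,j)$ are computed anew at each stage $t$. Every string in $S_i$ has length at most $i$.

#### 2.3.3. Correctness

Let $0\le i<j\le t$. A string $y$ of length $j-i$ is *$(i,j,t)$-hidden for $\eta$* if it is the head of a combination $p$ of strings of length $j-i$ such that
$$f_\eta(xpz)=0\qquad\text{whenever }|x|\le i\text{ and }|z|\le t-j. \tag{1}$$

**Lemma 2.11** *Suppose $P(S_i)$ spans $V_i$ for every $i\le t$. Then, at stage $t$, the set $D(i,j)$ consists exactly of the strings of length $j-i$ that are not $(i,j,t)$-hidden.*

**Proof:** We claim that for each $z$ with $|z|\le t-j$ there is a combination $\bar z$ of $Z_j$ such that $f_\eta(xz)=f_\eta(x\bar z)$ for all $|x|\le j$. This is clear for $j=t$. For $j<t$, the claim for $j+1$ lets us replace $z$ by a combination of $\{\lambda\}\cup\Sigma Z_{j+1}$. Step 2 replaces that combination by a combination of $Z_j$ with the same values on $S_j$. Since $P(S_j)$ spans $V_j$, the claim follows.

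By the claim and the hypothesis on $S_i$, condition (1) is equivalent to $c_{ij}(p)=0$. So $y$ is hidden exactly when $c_{ij}(y)$ lies in the span of the vectors of earlier strings of its length. That span is generated by the earlier strings that are not hidden. Hence Select returns exactly the strings that are not hidden, provided its input contains them all.

If $y$ is $(i,j-1,t)$-hidden with witness $p$, then $y\sigma$ is $(i,j,t)$-hidden with witness $p\sigma$. The proviso therefore holds by induction on $j$. □

We next need two facts about a matrix $H(\xi)$ whose entries are linear forms in $\xi=(\xi_1,\dots,\xi_n)$. For a point $\zeta\in\mathbb Q^n$, define a space of linear forms
$$W(\zeta)=\operatorname{span}\{\,\xi\mapsto uH(\xi)v\;:\;uH(\zeta)=0,\ H(\zeta)v=0\,\}.$$
The first fact is the classical computation of tangent spaces to determinantal varieties. See Flanders (1962) for its use on spaces of matrices, and Cohen and Moshkovitz (2021) for its use on tensors.

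**Lemma 2.12** *If $H(\zeta)$ has rank $r$, then every form in $W(\zeta)$ is the differential at $\zeta$ of a linear combination of the minors of $H$ of order $r+1$.*

**Proof:** Choose constant matrices $A,B$ such that $AH(\zeta)B$ is a nonsingular $r\times r$ matrix. For kernel vectors $u,v$, put
$$g(\xi)=\det\begin{pmatrix}AH(\xi)B&AH(\xi)v\\ uH(\xi)B&uH(\xi)v\end{pmatrix}.$$
By the Cauchy–Binet formula, $g$ is a combination of minors of order $r+1$. At $\zeta$ the last row and column vanish, so only the last diagonal entry has a nonzero cofactor. The differential of $g$ at $\zeta$ is thus $\xi\mapsto\det(AH(\zeta)B)\,uH(\xi)v$. □

The second fact uses Bézout's inequality (see Heintz, 1983): $d$ polynomials of degree at most $n$ in $d$ complex variables have at most $n^d$ isolated common zeros.

**Lemma 2.13** *Suppose $H(\xi)$ has rank at most $n$ for all $\xi$. Let $\zeta$ have independent, finitely supported coordinates, each taking any given value with probability at most $\gamma$. Then, for $d\ge1$,*
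$$\Pr[\dim W(\zeta)\ge d]\le n\,(n^2\gamma)^d .$$

**Proof:** The minors of order $n+1$ vanish identically. By Lemma 2.12, $W$ is zero at points of rank $n$. Fix $r\in\{0,\dots,n-1\}$, and let $B_r$ be the finite set of points in the support at which $H$ has rank $r$ and $\dim W\ge d$.

Consider $d$-tuples $(g_1,\dots,g_d)$ of linear combinations of the minors of order $r+1$. At a given point of $B_r$, independence of their differentials is a Zariski-open condition on the tuple. It is nonempty by Lemma 2.12. Hence one tuple satisfies it at every point of $B_r$. These polynomials vanish on $B_r$ and have degree at most $n$.

At each point of $B_r$, some set $J$ of $d$ coordinates gives a nonsingular Jacobian. Fix $J$ and condition on the other coordinates. Zeros with nonsingular Jacobian are isolated, so there are at most $n^d$ of them. Each has probability at most $\gamma^d$. Sum over at most $n^d$ sets $J$ and $n$ values of $r$. □

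For one-bit labels this estimate is vacuous. We make it useful by showing that *every linear combination of $k$ bad labelings* has a large space $W$. A suitable combination of $k$ independent labelings has $kb$ bits per state.

Fix a basic string $w=w_1\cdots w_t$ with $t>d$, and put $s=t-d$. Call the interval $(i,j]$ *hidden for $\eta$* if $w_{i+1}\cdots w_j$ is $(i,j,t)$-hidden for $\eta$.

**Lemma 2.14** *Let $0<m<s$. Let $G$ be the set of labelings for which each of $(0,m]$ and $(m,s]$ contains $k$ disjoint hidden intervals. Then $\Pr[\eta\in G]\le\delta/n^2$.*

**Proof:** Let
$$H(\xi)=\bigl(f_\xi(xy)\bigr)_{|x|=m,\ |y|\le t-m}.$$
Its entries factor as $P(x)\cdot M(y)\xi$, so its rank is at most $n$. We identify polynomials with their coefficient vectors. Take any $\eta^1,\dots,\eta^k\in G$ and any linear combination $\zeta$ of them. We show that $\dim W(\zeta)\ge d$.

First choose disjoint intervals $I_1,\dots,I_k\subseteq(0,m]$ such that $I_l$ is hidden for $\eta^l$. This is the moving-knife argument of Dubins and Spanier (1961). Each labeling supplies a family of $k$ disjoint intervals. Choose an interval with the smallest right endpoint and retire its family. Delete the first interval of every other family. The $k-1$ remaining intervals of each lie to the right of the chosen one, so we can continue inductively.

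In $w_1\cdots w_m$, replace the factor at each $I_l$ by a witness $p_l$ of (1) for $\eta^l$. The resulting product $u$ is a combination of strings of length $m$, with head $w_1\cdots w_m$. Write $I_l=(i,j]$ and expand all factors other than $p_l$. For $|y|\le t-m$, this expresses $uy$ as a combination of terms $xp_lz$ with $|x|=i$ and $|z|\le t-j$. Thus $uH(\eta^l)=0$ for every $l$, and hence
$$uH(\zeta)=0.$$

The same construction on $(m,s]$ gives a combination $v$ of strings of length $s-m$, with head $w_{m+1}\cdots w_s$. It satisfies $f_{\eta^l}(xvz)=0$ for all $l$, all $|x|=m$ and all $|z|\le d$. Put $z_e=w_{s+1}\cdots w_{s+e}$. Then
$$H(\zeta)(vz_e)=0\qquad(1\le e\le d).$$
So $W(\zeta)$ contains the $d$ forms $\xi\mapsto P(uvz_e)\xi$. The head of $uvz_e$ is the prefix of $w$ of length $s+e$, which is basic. By Lemma 2.10 the forms are independent, as required.

Now let $\eta^1,\dots,\eta^k$ be independent copies of $\eta$, and let $\Lambda$ be the finite set of possible labels. Choose rationals $c_1,\dots,c_k$ such that the map $(\mu_1,\dots,\mu_k)\mapsto\sum_l c_l\mu_l$ is injective on $\Lambda^k$. This only requires avoiding finitely many hyperplanes. The coordinates of $\zeta=\sum_lc_l\eta^l$ are independent, and each takes any value with probability at most $2^{-bk}$. By Lemma 2.13 and $n^2\le2^{bk/2}$,
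$$\Pr[\eta\in G]^k\le\Pr[\dim W(\zeta)\ge d]\le n\,(n^22^{-bk})^d\le n\,2^{-bkd/2}.$$
Taking $k$th roots gives $\Pr[\eta\in G]\le n2^{-bd/2}\le\delta/n^2$. □

The independent copies occur only in the analysis. The learner works with a single labeling.

**Lemma 2.15** *With probability at least $1-\delta$, every $S_t$ contains all basic strings of length at most $t$. In particular, $S_{n-1}$ is spanning.*

**Proof:** If a basic string has $2k$ disjoint hidden intervals in $(0,s]$, then the event of Lemma 2.14 occurs with $m$ the right endpoint of the $k$th interval. There are at most $n$ basic strings, each of length less than $n$. So, with probability at least $1-\delta$, no basic string has $2k$ such intervals. Assume this holds.

We use induction on $t$. The assertion holds for $S_0$. If it holds through $S_t$, then Lemma 2.11 applies at stage $t$. Let $w$ be basic of length $t$. We show that $w\in C_t$, which is immediate if $t\le d$.

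Otherwise, parse $(0,s]$ from left to right. At position $i<s$, look for the least $j\le s$ such that $(i,j]$ is hidden. If there is none, take $(i,s]$ as the last piece. If there is one, take $(i,j-1]$, when nonempty, and the single symbol $w_j$ as pieces, and continue from $j$. The second case occurs at most $2k-1$ times. This gives fewer than $4k$ pieces, all admissible by Lemma 2.11. Hence $w\in C_t$.

By prefix closure, every basic string of length $t+1$ lies in $C_t\Sigma$. □

#### 2.3.4. Complexity

The vector $c_j(z)$ is linear in $M(z)\eta$, and $c_{ij}(y)$ is linear in $M(y)$. Thus $|Z_j|\le n$ and $|D(i,j)|\le n^2$ for every labeling. At most $a+n^3$ pieces begin at any position, so
$$|C_t|\le(a+n^3)^{4k}a^d .$$
There are $O(n^3)$ calls to Select. Each handles $O(n^2a)$ vectors of dimension at most $n|S_{n-1}|$. The total time is $(na)^{O(1)}(a+n^3)^{4k}a^d$. Substituting the values of $k$ and $d$ completes the proof of Theorem 2.6.

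#### 2.3.5. Remark

The proof of Theorem 2.6 does not use stochasticity, so it applies to all rational multiplicity automata. Corollary 2.8 also has a smoothed form. Start from any set of final states, and flip the status of each state independently with probability $\gamma\le1/2$. Then $b=-\log(1-\gamma)\ge\gamma$, so AP alone suffices in time $(na)^{O(\log(n/\delta)/\gamma)}$.

## 3. Faster learning in two cases

### 3.1. Logarithmically many bits per state

The next theorem matches Theorem 2.5. Its algorithm greedily enlarges a nonsingular table of answers. Searches of this kind have been used as heuristics for predictive state representations (James & Singh, 2004), and in general they can stop too early. Random labels make that unlikely.

**Theorem 3.1** *Let the labels be independent and uniform in $\{0,\dots,N-1\}$. A deterministic polynomial-time algorithm learns every PA with at most $3(1+na)^2$ queries to ML and AP, and with failure probability at most $n(n+1)/N$.*

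**Proof:** We first learn $f_\eta$. Write $H[X,Y]=(f_\eta(xy))_{x\in X,y\in Y}$ and $X^+=\{\lambda\}\cup X\Sigma$. Define $Y^+$ in the same way, so both sets are extended on the right.

Start with $X=Y=\emptyset$. While some pair $(x,y)\in(X^+\setminus X)\times(Y^+\setminus Y)$ makes $H[X\cup\{x\},Y\cup\{y\}]$ nonsingular, add the first such pair. Throughout, $X\subseteq X^+$ and $Y\subseteq Y^+$. There are at most $n$ additions and $(1+na)^2$ queries.

For the analysis, run this procedure with a vector $\xi$ of indeterminates in place of $\eta$. Suppose it ends with $|X|=|Y|=r$. Since $\rho\xi\ne0$, both sets contain $\lambda$. The stopping rule implies that $H[X^+,Y^+]$ has rank $r$ over $\mathbb Q(\xi)$, so its minors of order $r+1$ vanish identically.

The determinants accepted in this run have degrees $1,\dots,r$. By the Schwartz–Zippel lemma (Schwartz, 1980), all are nonzero at $\eta$ except with probability at most $n(n+1)/(2N)$. When they are nonzero, the actual run is the same as the symbolic run, and its final table has rank $r$. Assume this happens.

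For $x\in X^+$, let $u_x=x-\sum_{x'\in X}e(x)_{x'}x'$ be the relation that expresses row $x$ through the rows of $X$. For $y\in Y$ and $\sigma\in\Sigma$, let $v$ be the corresponding relation for column $y\sigma$. Lemma 2.12 gives $W(\eta)=0$, and so
$$P(u_xv)=0.$$
Therefore the span of $\{P(u_xy):y\in Y\}$ is invariant under every $M(\sigma)$. This span contains $P(u_x)$ and annihilates $\eta$. It follows that $f_\eta(u_xz)=0$ for *every* string $z$.

Let $A(\sigma)$ have rows $e(x\sigma)$ for $x\in X$, and let $c(z)$ be the column $(f_\eta(xz))_{x\in X}$. We have shown that $c(\sigma z)=A(\sigma)c(z)$ and $f_\eta(z)=e(\lambda)c(z)$. Thus $(e(\lambda),A,c(\lambda))$ computes $f_\eta$.

Repeat the procedure for $\eta+\chi_F$, whose oracle is the sum of ML and AP. The same failure bound applies. Subtract the two automata and apply the standard polynomial-time minimization over a field (Schützenberger, 1961). The result computes $f_{\chi_F}$ and has at most $n$ states. □

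### 3.2. One bit per state and a fixed alphabet

Suppose that all entries of $\rho$ and $M$ have odd denominators. Each $P(x)$ then has a reduction $\bar P(x)\in\mathbb F_2^n$. Define $\bar V$ and $\bar V_t$ accordingly, with $\bar V_{-1}=0$. Call $\dim V-\dim\bar V$ the *defect*. It does not depend on $F$. It is zero for every DFA, and also whenever $\bar V=\mathbb F_2^n$.

**Theorem 3.2** *Fix $Q,\Sigma,M,\rho$ with odd denominators and defect at most a given number $\Delta\le n$. For all but a fraction $\delta$ of the sets $F$, the PA can be learned from AP alone in time $(na)^{O(1)}a^{O(\Delta+\log(n/\delta))}$. For fixed $a$ and $\Delta=O(\log n)$, this is polynomial in $n/\delta$.*

**Proof:** We use the following theorem of Beimel et al. (2000). Over any field, a deterministic algorithm learns any $r$-state multiplicity automaton from value and equivalence queries. Its time is polynomial in $r$, $a$ and the length of the longest counterexample, and it halts when an equivalence query is accepted.

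Put $d=\lceil\log(n^2/\delta)\rceil$. For $t=0,\dots,n-1$ we construct sets $L_t,E_t\subseteq\Sigma^t$. Set
$$L_t=\Sigma^t\quad(t<d),\qquad L_t=\bigcup_{s=t-d}^{t-1}E_s\Sigma^{t-s}\quad(t\ge d).$$
To obtain $E_t$, run the algorithm of Beimel et al. over $\mathbb F_2$. Its target equals AP modulo 2 on $\Sigma^t$ and is zero elsewhere. This function has an automaton with $n(t+1)$ states. Answer each equivalence query by scanning $L_t$, with one AP query per string, until the first disagreement. If there is none, end the stage. Let $E_t$ consist of the counterexamples and the algorithm's own value queries of length $t$. Then $|E_t|\le(na)^{O(1)}$, however large $L_t$ is.

Let $\Phi_t$ be the space of linear functionals on $\bar V_t$ that vanish on $\bar V_{t-1}$. We evaluate them on strings through $\bar P$. Call $L_t$ *complete* if no nonzero member of $\Phi_t$ vanishes on it. For uniform $F$, the restriction $\eta_t$ of $\chi_F$ to $\bar V_t$ is a uniform functional. It determines stages $0,\dots,t$ and the list $L_{t+1}$.

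For a subspace $\Psi\subseteq\Phi_s$, let $\Psi'$ consist of its members that vanish on $E_s$. Condition on a value of $\eta_{s-1}$ for which $L_s$ is complete, and fix $\Psi$. We claim that
$$\mathbb E\dim\Psi'\le\tfrac12\dim\Psi. \tag{2}$$
Condition further on the coset $\eta_s+\Psi$. Call an AP query of stage $s$ *fresh* if evaluation at its string, as a form on $\Psi$, is independent of the earlier evaluations in that stage. Its answer is a fair bit given the past. Every string of $L_s$ is eventually queried, so exactly $\dim\Psi$ queries are fresh. A fresh value query enters $E_s$. A fresh query in a scan is a counterexample with probability $1/2$. The fresh queries that enter $E_s$ impose independent conditions on $\Psi$, which proves (2).

Fix $t\ge d$. For $t-d\le s\le t$, let $K_s\subseteq\Phi_t$ consist of the functionals vanishing on all $E_{s'}\Sigma^{t-s'}$ with $t-d\le s'<s$. This space is determined by $\eta_{s-1}$, and $L_t$ is complete exactly when $K_t=0$.

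For $s<t$, enumerate $\Sigma^{t-s}$ as $y_1,y_2,\dots$. Each $\phi\in\Phi_t$ gives functionals $\phi_l\in\Phi_s$ by $\phi_l(v)=\phi(v\bar M(y_l))$, and these determine $\phi$. Put
$$\Psi_l=\{\phi_l:\phi\in K_s,\ \phi_1=\dots=\phi_{l-1}=0\}.$$
Filtering by the first nonzero $\phi_l$ gives
$$\dim K_s=\sum_l\dim\Psi_l,\qquad \dim K_{s+1}\le\sum_l\dim\Psi_l'.$$
Let $I_s$ be the indicator that $L_0,\dots,L_{s-1}$ are complete. Since $I_{s+1}$ is determined by $\eta_{s-1}$, inequality (2) yields
$$\mathbb E[I_{s+1}\dim K_{s+1}]\le\tfrac12\,\mathbb E[I_s\dim K_s].$$
Thus $L_t$ is the first incomplete list with probability at most $n2^{-d}$. The lists with $t<d$ are always complete, so all lists are complete with probability at least $1-\delta$.

In that case, the reduced state distributions of $L=\bigcup_tL_t$ span $\bar V$. Vectors independent modulo 2 are independent over $\mathbb Q$. Hence the span of $P(L)$ has codimension at most $\Delta$ in $V$, and it contains $\rho$. The spans of $P(L\Sigma^{\le i})$ grow strictly until they are invariant under $M$, at which point they equal $V$. So $L\Sigma^{\le\Delta}$ is spanning, and Lemma 2.9(a) applies. □

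## 4. Conclusion

Exact learning of a PA does not require the full state distribution. One randomly chosen linear measurement of it, with $O(\log n)$ bits per state, locates a spanning set in polynomial time. With one bit per state quasi-polynomial time suffices, and the accepting probability itself is such a measurement for almost every set of final states. When the alphabet size is comparable to the number of states, the tradeoff between label bits and time is optimal up to a constant factor in the exponent.

Two questions remain open. We do not know whether Corollary 2.8 can be made polynomial for a fixed alphabet without the hypothesis of Theorem 3.2. We also leave open whether a stochastic hypothesis can be found efficiently in this model with no SD queries.
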